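# The Exact Range of Validity of an Adaptive Test for Alphas in High Dimensional Linear Factor Pricing Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fisher combination of the Pesaran–Yamagata sum-type test and a whitened max-type test is known to be valid when the errors have more than eight moments and $N=o(T^2)$, where $N$ is the number of securities and $T$ the number of dates. We determine the critical growth exponent of $N$ for every moment order $q>2$. It is
$$\min\Big\{2,\ 2(q-2),\ \frac q2,\ \frac{\lambda(q-2)}{2(\lambda-1)}\Big\},$$
where $\lambda$ bounds an explicit functional of the correlation matrix. In particular, six moments suffice throughout $N=o(T^2)$, and no smaller order does. We then correct both statistics. The corrected pair has independent normal and Gumbel limits for $\log N=o(T^{1/3})$ under four moments, and allows $\log N$ to grow like a power of $T$ for every $q>2$.

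## 1 Introduction

A linear factor pricing model explains the returns of $N$ securities over $T$ dates by a fixed number $p$ of observed factors:
$$Y_{it}=\alpha_i+\beta_i^\top f_t+\varepsilon_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T.$$
The error vector $\varepsilon_t$ has variances $\sigma_i^2>0$ and correlation matrix $R=(r_{ij})$. The factors price all securities correctly when the intercepts vanish, which leads to the problem
$$H_0:\alpha=0\quad\text{versus}\quad H_1:\alpha\ne0 .$$

For large $N$, the available tests fall into three groups. Sum-type tests, such as that of Pesaran and Yamagata (2024), add the squared $t$-ratios and detect many small alphas. Max-type tests, such as that of Feng et al. (2022), detect a few large ones. Adaptive tests combine the two, usually through their asymptotic independence (Feng et al., 2022; Yu et al., 2024).

The closest work is Zhao, Zhao, Feng and Wang (2024), henceforth ZZFW. As Chen et al. (2022) did for mean vectors, they whiten the statistics before taking the maximum. Their main result, Theorem 3, states that this maximum and the Pesaran–Yamagata statistic have independent Gumbel and normal limits if the errors have $8+c$ moments and $N=o(T^2)$.

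Recent extensions stay inside this range. Zhao, Ma and Feng (2026) add higher power sums, and Liu, Yan and Wang (2026) add latent factors. Both assume sub-Gaussian errors and $N=o(T^2)$. Shi (2026) isolates the inclusion–exclusion argument common to such independence proofs. Massacci et al. (2025) relax the trade-off between moments and dimension with a randomized statistic of a different kind. Since returns are skewed and heavy-tailed, it matters which of the restrictions in ZZFW are real.

We answer this question in two steps. First, for the unchanged statistics of ZZFW, we find the critical dimension exponent at every moment order above two (Theorems 2 and 3). There are four separate obstructions. One is caused by whitening: a single outlier shrinks some $t$-ratios to zero and so destroys the cancellation on which whitening relies. Second, we modify the statistics so that all four obstructions disappear. The joint limit then holds in exponentially high dimension, under the null and under local alternatives (Theorem 4).

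Several ingredients come from earlier work. The effect of skewness on $t$-ratios is classical (Hall, 1992), and the resulting bias of scale-invariant sum statistics was studied by Feng et al. (2015). Leave-out variance estimators were used against it by Park and Ayyala (2013) and Feng and Sun (2015). We adapt that device to regression by working with blocks of dates. Winsorizing a max statistic with median-of-means pilot estimates follows Liu and Lopes (2024). Our moment calculation for self-normalized sums follows Giné et al. (1997).

Section 2 states the results. Section 3 gives the examples that show sharpness, and Section 4 concludes. The proofs are in the Appendix.

## 2 Our test procedure

### 2.1 Max-type test

Throughout, $N,T\to\infty$, $\ell=\log N$ and $v=T-p-1$. For vectors, $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ are the Euclidean, sum and maximum norms. For a matrix, $\|\cdot\|_{L_1}$ is the largest absolute row or column sum.

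Let $\mathbf F=(f_1,\dots,f_T)^\top$, and let $M_{\mathbf F}$ be the projection onto the orthogonal complement of its columns. Let $\Pi$ be the projection onto the columns of $(\mathbf 1,\mathbf F)$. With $Y_i=(Y_{i1},\dots,Y_{iT})^\top$, the $t$-ratio of $\alpha_i$ is
$$t_i=\frac{\sqrt v\,h^\top Y_i}{|Y_i-\Pi Y_i|},\qquad h=\omega^{-1/2}M_{\mathbf F}\mathbf 1,\qquad \omega=\mathbf 1^\top M_{\mathbf F}\mathbf 1 .$$
Given an estimator $\hat W$ of $W=(w_{ki})=R^{-1/2}$, the max-type statistic of ZZFW is
$$M=|\hat W\mathbf t|_\infty^2,\qquad \mathbf t=(t_1,\dots,t_N)^\top .$$

We use the following conditions, in which $K$ and $q>2$ are constants.

- **(A1)** $\varepsilon_{it}/\sigma_i=\sum_{j=1}^N\gamma_{ij}\xi_{jt}$, where $\Gamma=(\gamma_{ij})$ satisfies $\Gamma\Gamma^\top=R$. The $\xi_{jt}$ are independent and identically distributed over $t$, with mean zero, variance one and $E|\xi_{jt}|^q\le K$. They are also independent over $j$.
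- **(A2)** $\|\Gamma\|_{L_1}\le K$ and $\|W\|_{L_1}\le K$.
- **(A3)** The factors are bounded, strictly stationary and independent of the errors. The almost sure limit $\mathbf S$ of $T^{-1}(\mathbf 1,\mathbf F)^\top(\mathbf 1,\mathbf F)$ is positive definite.
- **(A4)** $\hat W$ is symmetric and $\|\hat W-W\|_{L_1}=o_p(1/\ell)$.

Conditions (A3) and (A4) come from ZZFW. Their proofs take $\Gamma=R^{1/2}$, and the bound on $\Gamma$ is then their condition (A6). They do not list the bound on $W$, but the proof of their Theorem 1 relies on control of this norm. Model 5 in Section 3 shows that it cannot simply be dropped. By (A2), the eigenvalues of $R$ lie in $[K^{-2},K^2]$.

The effect of heavy tails on $M$ is governed by
$$\Lambda(R)=\max_{k\le N}\ \max_{I\subset\{1,\dots,N\}}\ \sum_{i,j\in I}w_{ki}r_{ij}w_{kj}.$$
This is the largest variance a whitened coordinate can have when some of its inputs are replaced by zero. We have $\Lambda(I_N)=1$ and $1\le\Lambda(R)\le\lambda_{\max}(R)/\lambda_{\min}(R)\le K^4$. Let $F(y)=\exp(-\pi^{-1/2}e^{-y/2})$.

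**Theorem 1.** *Assume (A1)–(A4), $\Lambda(R)\le\lambda$ and $N=O(T^\kappa)$, where $\kappa(1-1/\lambda)<q/2-1$. Under $H_0$, for every $y$,*
$$P(M-2\ell+\log\ell\le y)\to F(y).$$

For maxima of unstudentized means, the critical exponent is $q/2-1$ (Kock and Preinerstorfer, 2023). Maxima of independent $t$-ratios tolerate every polynomial growth rate (Jing et al., 2003). Theorem 1 places the whitened statistic between these cases, which correspond to $\lambda\to\infty$ and $\lambda=1$.

### 2.2 Adaptive test

Let $\hat r_{ij}$ be the sample correlation of the least squares residuals. The multiple testing estimator of Bailey et al. (2019) is
$$\tilde r_{ij}=\hat r_{ij}1\{\sqrt v|\hat r_{ij}|>z_N\},\qquad z_N=\Phi^{-1}\{1-p_0/(2N^{\delta_0})\},$$
with fixed $p_0\in(0,1)$ and $\delta_0\ge1$. The Pesaran–Yamagata statistic and the Fisher combination are
$$T_{PY}=\frac{N^{-1/2}\sum_i\{t_i^2-v/(v-2)\}}{\frac v{v-2}\big\{\frac{2(v-1)}{v-4}\big(1+N^{-1}\sum_{i\ne j}\tilde r_{ij}^2\big)\big\}^{1/2}},$$
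$$T_{FC}=-2\log\{1-\Phi(T_{PY})\}-2\log\{1-F(M-2\ell+\log\ell)\}.$$
Define
$$\kappa^*(q,\lambda)=\min\Big\{2(q-2),\ \frac q2,\ \frac{\lambda(q-2)}{2(\lambda-1)}\Big\},$$
where the last entry is infinite if $\lambda=1$.

**Theorem 2.** *Assume (A1)–(A4) and $\Lambda(R)\le\lambda$. Suppose that $N=o(T^2)$ and that $N=O(T^\kappa)$ for some $\kappa<\kappa^*(q,\lambda)$. Under $H_0$, for all $x,y$,*
$$P(T_{PY}\le x,\ M-2\ell+\log\ell\le y)\to\Phi(x)F(y).\tag{1}$$

**Corollary 1.** *Under the conditions of Theorem 2, $T_{FC}\to\chi_4^2$ in distribution. The single growth condition $N=o(T^2)$ suffices if $q>\max(4,6-4/\lambda)$, and hence whenever $q\ge6$.*

None of the exponents can be improved.

**Theorem 3.** *Let $q>2$ and $\lambda\ge1$, and let the factors satisfy (A3). Suppose that $\kappa\ge2$ or $\kappa>\kappa^*(q,\lambda)$. There are errors satisfying (A1), (A2) and $\Lambda(R)\le\lambda$, with $N\asymp T^\kappa$, such that (1) fails under $H_0$. It fails for every $\hat W$ satisfying (A4), including $\hat W=W$.*

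### 2.3 Corrected adaptive test

By Theorem 3, a larger range requires different statistics. Divide the dates into $J=3\lceil\ell\rceil$ consecutive blocks whose lengths differ by at most one. Group the blocks into three consecutive thirds of $J/3$ blocks each.

For the sum, regress the constant on the factors within block $k$. Let $b_k\in\mathbb R^T$ be the residual vector, extended by zero outside the block, and put $\omega_k=|b_k|^2$. Let $\hat\sigma_{i,c}^2$ be the least squares residual variance of security $i$ computed from third $c$ alone. Let $c(k,l)$ be the first third that contains neither block $k$ nor block $l$. Define
$$T^*=\Big\{2\,\mathrm{tr}(\hat W^{-4})\sum_{k\ne l}\omega_k\omega_l\Big\}^{-1/2}\sum_{i=1}^N\sum_{k\ne l}\frac{(b_k^\top Y_i)(b_l^\top Y_i)}{\hat\sigma^2_{i,c(k,l)}}.$$

For the maximum, regress $Y_{it}$ on a constant and the factors separately in each block. Let $\tilde\beta_i$ be the coordinatewise median of the $J$ slopes, and let $\tilde\sigma_i^2$ be the median of the $J$ residual variances. Write $[x]_\tau=\max\{-\tau,\min(x,\tau)\}$ and define
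$$t_i^*=\sum_{t=1}^Th_t\Big[\frac{Y_{it}-\tilde\beta_i^\top f_t}{\tilde\sigma_i}\Big]_{\sqrt{T/\ell}},\qquad M^*=|\hat W\mathbf t^*|_\infty^2 .$$
Neither construction uses $q$ or $\lambda$.

We treat the null together with the local alternatives
$$T\sum_i\alpha_i^2/\sigma_i^2=O(\sqrt N),\qquad T\max_i\alpha_i^2/\sigma_i^2=O(\ell).\tag{2}$$
Put $\mu_i=\sqrt\omega\,\alpha_i/\sigma_i$, $m=W\mu$ and $u_N=(2\ell-\log\ell+y)^{1/2}$.

**Theorem 4.** *Assume (A1)–(A4) with $2<q\le4$, condition (2), and*
$$\log N=o\big(T^{(q-2)/(2q-2)}\big).\tag{3}$$
*Then, for all $x,y$,*
$$P(T^*\le x,\ M^*\le u_N^2\mid\mathbf F)=\Phi\Big(x-\frac{|\mu|^2}{\sqrt{2\,\mathrm{tr}R^2}}\Big)\prod_{k=1}^N\{\Phi(u_N-m_k)-\Phi(-u_N-m_k)\}+o_p(1).$$
*In particular, under $H_0$ the pair $(T^*,M^*)$ satisfies (1), and its Fisher combination converges to $\chi_4^2$.*

With four moments, (3) reads $\log N=o(T^{1/3})$. The approximation in Theorem 4 is the one obtained by observing a $N(\mu,R)$ vector with $R$ known, so the corrections cost no local power. It does not require $m$ to be sparse.

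Condition (A4) is attainable throughout the range (3). Suppose, for instance, that $R$ is block diagonal with blocks of bounded size after an unknown permutation, and put $\varrho=(\ell/T)^{1-2/q}=o(1/\ell)$. The median argument in Section 5.5, applied to residual covariances, estimates all $r_{ij}$ with uniform error $O_p(\varrho)$. Thresholding at $(\varrho/\ell)^{1/2}$ then removes all entries outside the blocks, and the inverse square root satisfies (A4).

## 3 Examples

The following models are analysed in Section 5.4. In Models 1–4, $N\asymp T^\kappa$ and $q_1>q$ is a constant close to $q$. All laws are standardized.

- **Model 1 (skewness; $\kappa\ge2$).** Take $\Gamma=I_N$ and a bounded law with nonzero third moment. Then $T_{PY}$ has a positive bias that does not vanish.
- **Model 2 (one heavy tail; $2(q-2)<\kappa\le q/2$).** Take $\Gamma=I_N$ and a Pareto law with tail index $q_1$. Then $T_{PY}\to\infty$ in probability.
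- **Model 3 (spurious correlations; $q/2<\kappa<2$).** Take $\Gamma=I_N$ and a symmetrized Pareto law with tail index $q_1$. The denominator of $T_{PY}$ diverges, and $T_{PY}\to0$ in probability.
- **Model 4 (failure of whitening; $\kappa(1-1/\lambda)>q/2-1$).** Let $\Gamma=R^{1/2}$ be block diagonal with blocks
$$\begin{pmatrix}\sqrt{\cos^2\theta-\delta^2}&\sin\theta&\delta\\ \sin\theta&\cos\theta&0\\ \delta&0&\sqrt{1-\delta^2}\end{pmatrix}.$$
In each block the first two innovations are random signs, and the third is symmetrized Pareto with tail index $q_1$. For suitable $\theta$ and $\delta$, we have $M-2\ell\to\infty$ in probability. Thus the exponent in Theorem 1 is also sharp.
- **Model 5 (unbounded $\|W\|_{L_1}$).** Index the securities by a rooted $d$-ary tree of depth $n$ with adjacency matrix $A$. Put
$$d=2^{12},\qquad a=2^{-8},\qquad \Gamma=\mathrm{diag}\{(1-a^2\deg i)^{1/2}\}-aA .$$
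The leaves carry the innovations of Model 1, and the other vertices carry random signs. Then $\Gamma=R^{1/2}$, the errors and $\|\Gamma\|_{L_1}$ are bounded, and the eigenvalues of $R$ are bounded above and below. Yet the Gumbel limit fails for $\hat W=W$ and $N\asymp T^{9/5}$.

## 4 Conclusion

The joint limit behind the adaptive test of ZZFW has critical dimension exponent $\min\{2,\kappa^*(q,\lambda)\}$. The obstructions arise from studentization and from the thresholded correlations. Once these steps are modified, any moment above two permits exponentially high dimension.

Some questions remain open. We have not treated the boundary $N\asymp T^{\kappa^*}$ when $\kappa^*<2$, and we do not claim that (3) is the best range for every possible procedure. Serially dependent errors and pervasive omitted factors are outside our assumptions. The results are asymptotic, and the finite-sample behaviour of the corrected test has not been studied.

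## 5 Appendix

The letters $c,C$ denote positive constants, and $\|X\|_r=(E|X|^r)^{1/r}$. "With high probability" means with probability tending to one. Write $\xi_j=(\xi_{jt})_{t\le T}$ and $e_i=(\varepsilon_{it}/\sigma_i)_{t\le T}=\sum_j\gamma_{ij}\xi_j$. By (A2), $\|e_{it}\|_q\le C$.

We condition on the factors. For a set $B$ of dates, let $\mathbf S_B$ be the average of $(1,f_t^\top)^\top(1,f_t^\top)$ over $B$. Stationarity and the $L^1$ ergodic theorem give $E\|\mathbf S_B-\mathbf S\|\to0$ uniformly over intervals whose length tends to infinity. By passing to subsequences, we may therefore treat the factors as deterministic and assume the following:

- (A4) holds conditionally on the factors.
- $\mathbf S_B\to\mathbf S$ for the whole sample and for each third.
- The average of $\|\mathbf S_B-\mathbf S\|$ over the $J$ blocks tends to zero.

Then $\omega\asymp T$, and every unit vector in the range of $\Pi$, including $h$, has entries $O(T^{-1/2})$. Also $h^\top\mathbf F=0$ and $h^\top\mathbf 1=\sqrt\omega$.

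We use two standard inequalities repeatedly. Chernoff's bound states that a sum of independent $[0,1]$-valued variables with total mean $\nu$ is at least $L$ with probability at most $(e\nu/L)^L$. Burkholder's inequality gives $\|\sum_td_t\|_q^2\le C\sum_t\|d_t\|_q^2$ for martingale differences.

### 5.1 Proof of Theorem 1

For $x\in\mathbb R^T$ define
$$s^2(x)=\frac{|x-\Pi x|^2}v,\qquad \bar s^2(x)=\max\Big\{s^2(x),\frac{T+|x|^2}{8v}\Big\},\qquad \bar t(x)=\frac{h^\top x}{\bar s(x)} .$$
The function $\bar s$ is convex, $v^{-1/2}$-Lipschitz and at least $8^{-1/2}$.

**Lemma 1.** *Let $x$ have i.i.d. centered entries with variance $\sigma^2\in[3/4,1]$ and bounded $q$th moment. Then $s^2(x)-\sigma^2\to0$ in probability, and*
$$P\{|\Pi x|>y\,\bar s(x)\}\le Ce^{-cy^2},\qquad y>0.$$
*For fixed $\epsilon\in(0,1/4]$, the event*
$$\mathcal E(x)=\{|x|^2\ge(1-\epsilon)\sigma^2T,\ |\Pi x|^2\le\epsilon|x|^2\}$$
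*has probability at least $1-Ce^{-cT}$. On this event, $\bar s=s$ in a neighbourhood of $x$.*

*Proof.* The first claim follows from the weak law of large numbers and $E|\Pi x|^2\le p+1$.

For independent centered $X_t$ with $\sum_tEX_t^2=B^2$, Theorem 2.16 of de la Peña et al. (2009) gives
$$P\Big\{\Big|\sum_tX_t\Big|\ge y\Big(4B+\big(\textstyle\sum_tX_t^2\big)^{1/2}\Big)\Big\}\le4e^{-y^2/2}.$$
Apply it to $X_t=a_tx_t$, where $a$ runs over an orthonormal basis of the range of $\Pi$. The inner bracket is at most $C\bar s(x)$, which proves the tail bound.

Hoeffding's inequality for $\min(x_t^2,L)$, with $L$ a large constant, gives the lower bound on $|x|^2$. That bound implies $\bar s^2(x)\le C|x|^2/T$. The tail bound with $y=c\sqrt T$ then controls $|\Pi x|$. Finally, on $\mathcal E(x)$ we have $vs^2(x)\ge3|x|^2/4>(T+|x|^2)/8$. ∎

In particular, all moments of $\bar t(x)$ are bounded. Put $s_i=s(e_i)$. Since $\ell=o(T)$, for every fixed $\epsilon>0$ we have, with high probability,
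$$\bar s(e_i)=s_i\ge1-\epsilon\quad\text{and}\quad|\Pi e_i|\le C\sqrt\ell\,s_i\qquad\text{for all }i.\tag{4}$$
On this event, $t_i=\bar t(e_i)$ under $H_0$.

Now let $\tau$ be a truncation level, and assume
$$\tau\le\sqrt{T/\ell},\qquad \sqrt{T\ell}\,\tau^{1-q}\to0,\qquad \ell=o(T^{1/3}).\tag{5}$$
These conditions imply $\ell\tau^{2-q}\to0$. Call $X$ a *truncation* of $X^0$ if
$$|X|\le C\tau\quad\text{and}\quad\|X-X^0\|_r\le C\tau^{1-q/r}\quad\text{for }1\le r\le q.$$
This property is preserved by linear combinations whose coefficients have bounded sum norm. If $\|X^0\|_q\le C$, then $[X^0]_\tau$ is a truncation of $X^0$.

**Lemma 2.** *Assume (5). Let the $X_t$ be i.i.d. truncations of a variable with mean zero, variance one and bounded $q$th moment. For each fixed $L$ there is $0<\eta=o(\ell^{-1/2})$, depending on the law only through these bounds, such that*
$$\Phi(x-\eta)\le P\Big(\sum_th_tX_t\le x\Big)\le\Phi(x+\eta),\qquad|x|\le L\sqrt\ell .$$

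*Proof.* The choice $r=1$ gives $|EX_t|\le C\tau^{1-q}$. Hölder's inequality with $r=q/(q-1)$ gives $|EX_t^2-1|\le C\tau^{2-q}$. Standardizing the sum therefore moves $x$ by
$$O(\sqrt T\tau^{1-q}+\sqrt\ell\,\tau^{2-q})=o(\ell^{-1/2}).$$

Let $U_t$ be the standardized summands. For bounded independent centered variables with total variance one, Proposition 4.6 of Chen et al. (2013) gives, for $x\ge0$,
$$\Big|\frac{P(\sum_tU_t\ge x)}{1-\Phi(x)}-1\Big|\le C(1+x^3)\beta e^{4x^3\beta},\qquad \beta=\sum_tE|U_t|^3e^{x|U_t|}.$$
For $x=O(\sqrt\ell)$ we have $x|U_t|\le C$. Hence
$$\ell^{3/2}\beta\le C\ell^{3/2}T^{-1/2}(1+\tau^{3-q})\le C(\ell^{3/2}T^{-1/2}+\ell\tau^{2-q})\to0 .$$
The relative error is thus $(1+x)\,o(\ell^{-1/2})$. The normal hazard rate is at least $c(1+x)$, so a shift of size $o(\ell^{-1/2})$ absorbs this error. The lower tail is treated in the same way. ∎

We next couple the data with a Gaussian vector. Put $\xi^o_{jt}=\xi_{jt}1\{|\xi_{jt}|>\tau\}$. Let $\xi'_{jt}=\xi_{jt}$ if $|\xi_{jt}|\le\tau$. Otherwise, draw $\xi'_{jt}$ independently from the law of $\xi_{jt}$ given $|\xi_{jt}|\le\tau$. Then $\xi'_{jt}$ is a truncation of $\xi_{jt}$, and the arrays $\xi'$ and $\xi^o$ are independent.

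Let $\zeta_j=h^\top\xi'_j$ have distribution function $F_j$. Using an independent uniform variable for each $j$, write $\zeta_j=F_j^{-1}\{\Phi(g_j)\}$ with $g_j\sim N(0,1)$. The pairs $(\xi_j,g_j)$ are independent over $j$, and $g$ is independent of $\xi^o$. Lemma 2 gives $|\zeta_j-g_j|\le2\eta$ whenever $|g_j|\le2\sqrt\ell$. Therefore
$$|\zeta-g|_\infty=o_p(\ell^{-1/2}),\qquad \max_j\|h^\top\xi_j-g_j\|_2\to0.\tag{6}$$
The second claim also uses $E(h^\top\xi_j-\zeta_j)^2\le C\tau^{2-q}+CT\tau^{2-2q}\to0$ and $\|h^\top\xi_j\|_q\le C$. Define
$$G=\Gamma g\sim N(0,R),\qquad Z=WG\sim N(0,I_N),\qquad Q=\frac{|G|^2-N}{\sqrt{2\,\mathrm{tr}R^2}} .$$

Until Section 5.5, we assume $H_0$ and $N=O(T^\kappa)$ for some $\kappa$. We take $\tau=T^{1/2-a}$ with $0<aq<q/2-1$. Then (5) holds and $\tau^{2-q}\le T^{-a}$. Put
$$o_i=\sum_j\gamma_{ij}\xi_j^o,\qquad c_i=(1+|o_i|^2/T)^{-1/2},\qquad d_i=\min(1,|o_i|_1/\sqrt T).$$
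These variables are independent of $G$. They satisfy $0\le1-c_i\le d_i$ and $Ed_i\le C\sqrt T\tau^{1-q}$.

**Lemma 3.** *Uniformly in $k$,*
$$\Big|(\hat W\mathbf t)_k-\sum_iw_{ki}c_iG_i\Big|\le C\sum_i|w_{ki}|d_i+o_p(\ell^{-1/2}).$$

*Proof.* Write $e_i=y_i+o_i-n_i$, where
$$y_i=\sum_j\gamma_{ij}\xi'_j,\qquad n_{it}=\sum_j\gamma_{ij}\xi'_{jt}1\{|\xi_{jt}|>\tau\}.$$
The sums $\sum_t1\{|\xi_{jt}|>\tau\}$ and $\sum_t\min(1,|o_{it}|/\sqrt T)$ have means $O(T^{-c})$. Since $N$ is polynomial in $T$, Chernoff's bound shows that all of them are at most a constant $L$ with high probability. Separating the entries of $o_i$ below and above $\sqrt T$, we obtain
$$|n_i|_1\le C\tau,\qquad |o_i|_1\le L\sqrt T+\sqrt L\,|o_i|\le C\sqrt T/c_i .$$

We have $|y_i|_\infty\le K\tau$ and $Ey_{it}^2=1+O(T^{-a})$. Bernstein's inequality gives $\max_i\big||y_i|^2/T-1\big|\le CT^{-a}\log T$ with high probability. The cross terms in $|e_i|^2$, and the term $|n_i|^2$, are $O(\tau\sqrt T/c_i)$. Together with (4), this yields, uniformly in $i$,
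$$s_i^2=c_i^{-2}\{1+O(T^{-a}\log T)\}.$$

By (6), $h^\top e_i=G_i+h^\top o_i+o_p(\ell^{-1/2})$ uniformly in $i$. Moreover, $c_i|h^\top o_i|\le Cd_i$. Hence
$$|t_i-c_iG_i|\le Cd_i+o_p(\ell^{-1/2}).$$
In particular $|\mathbf t|_\infty=O_p(\sqrt\ell)$. Conditions (A2) and (A4) finish the proof. ∎

To prove Theorem 1, choose $a$ so small that $\kappa(1-1/\lambda)+aq<q/2-1$. Let
$$\mathcal K=\Big\{k:\sum_i|w_{ki}|d_i>T^{-a}\Big\}.$$
Markov's inequality gives $P(k\in\mathcal K)\le CT^{1-q/2+aq}$. By Lemma 3, $(\hat W\mathbf t)_k=Z_k+o_p(\ell^{-1/2})$ uniformly over $k\notin\mathcal K$.

Given $\xi^o$, the variable $\sum_iw_{ki}c_iG_i$ is centered normal. Its variance is a convex function of $(c_i)\in[0,1]^N$, so it is at most $\Lambda(R)\le\lambda$. For small $\epsilon>0$,
$$P\Big\{\max_{k\in\mathcal K}\Big|\sum_iw_{ki}c_iG_i\Big|>(1-\epsilon)\sqrt{2\ell}\Big\}\le CN^{1-(1-\epsilon)^2/\lambda}\,T^{1-q/2+aq}\to0 .$$
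The same bound holds for $\max_{k\in\mathcal K}|Z_k|$.

The error in Lemma 3 is $O_p(1)$, while $|Z|_\infty/\sqrt{2\ell}\to1$ in probability. Thus both $|\hat W\mathbf t|_\infty$ and $|Z|_\infty$ are attained outside $\mathcal K$ with high probability, and
$$M=|Z|_\infty^2+o_p(1).\tag{7}$$
Since $NP(|Z_1|>u_N)\to\pi^{-1/2}e^{-y/2}$, Theorem 1 follows. ∎

### 5.2 Some useful lemmas

The first lemma concerns only Gaussian variables and needs no relation between $N$ and $T$.

**Lemma 4.** *For arbitrary intervals $I_k$, which may depend on $N$, let $E=\{Z_k\in I_k\text{ for all }k\}$. Then*
$$\sup_x|P(Q\le x,E)-\Phi(x)P(E)|\to0.$$

*Proof.* We have $|G|^2=Z^\top RZ$. Diagonalizing $R$ and applying Lyapunov's theorem gives $Q\to N(0,1)$.

By passing to subsequences, we may assume $P(E)\ge c$. Then $\sum_kP(Z_k\notin I_k)\le\log(1/c)$. Form $Z^\circ$ by redrawing each $Z_k\notin I_k$ from the normal law conditioned on $I_k$. The vector $Z^\circ$ has the law of $Z$ given $E$, so $|Z^\circ|_\infty=O_p(\sqrt\ell)$. It differs from $Z$ in $O_p(1)$ coordinates. Therefore
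$$|Z^\top RZ-Z^{\circ\top}RZ^\circ|\le\|R\|_{L_1}|Z-Z^\circ|_1|Z+Z^\circ|_\infty=O_p(\ell)=o_p(\sqrt N).$$
So the conditional law of $Q$ given $E$ also converges to $N(0,1)$. ∎

**Lemma 5.** $\displaystyle\sum_i\{\bar t^2(e_i)-E\bar t^2(e_i)\}=|G|^2-N+o_p(\sqrt N)$.

*Proof.* Let $\Delta_i=\bar t^2(e_i)-G_i^2$. Lemma 1 and (6) give $\max_i\|\Delta_i\|_2\to0$. Let $E_j$ integrate out $(\xi_j,g_j)$. We claim that, for some $\epsilon_T\to0$,
$$\|\Delta_i-E_j\Delta_i\|_2\le\epsilon_T|\gamma_{ij}|\qquad\text{for all }i,j.\tag{8}$$
The Efron–Stein inequality then gives
$$\mathrm{var}\Big(\sum_i\Delta_i\Big)\le\sum_j\Big(\epsilon_T\sum_i|\gamma_{ij}|\Big)^2\le\epsilon_T^2K^2N,$$
which proves the lemma.

If $\gamma_{ij}=0$, the left side of (8) vanishes. Along sequences of pairs with $|\gamma_{ij}|$ bounded away from zero, (8) follows from $\|\Delta_i\|_2\to0$. It remains to treat sequences with $0\ne\gamma=\gamma_{ij}\to0$.

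Put $x_u=e_i-(1-u)\gamma\xi_j$ for $0\le u\le1$. Its entries have variance $1-(1-u^2)\gamma^2$, so Lemma 1 applies. Let $\gamma D_u$ be the right derivative of $u\mapsto\bar t^2(x_u)$. The properties of $\bar s$ give
$$|D_u|\le C\{1+\bar t^2(x_u)\}\big(|h^\top\xi_j|+|\xi_j|/\sqrt T\big).$$
The last factor is bounded in $L^q$, so $D_u$ is bounded in $L^r$ for $2<r<q$. On $\mathcal E(x_u)$,
$$D_u=\frac{2(h^\top x_u)(h^\top\xi_j)}{s^2(x_u)}-\frac{2(h^\top x_u)^2}{s^4(x_u)}\cdot\frac{x_u^\top(I-\Pi)\xi_j}v .$$
The products $x_{ut}\xi_{jt}$ have mean $u\gamma\to0$ and a bounded moment of order $q/2$. Hence the last fraction tends to zero in probability. By (6) and uniform integrability, $\|D_u-2G_ig_j\|_2\to0$ for each $u$.

The variable $\Delta_i^0=\bar t^2(x_0)-(G_i-\gamma g_j)^2$ does not involve $(\xi_j,g_j)$. Thus, by dominated convergence,
$$\|\Delta_i-E_j\Delta_i\|_2\le\|\Delta_i-\Delta_i^0\|_2\le|\gamma|\int_0^1\|D_u-2G_ig_j\|_2\,du+C\gamma^2=o(|\gamma|).$$
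This proves (8). ∎

Define $\psi_i(z)=E(e_{i1}e^{-ze_{i1}^2})$, $\phi_i(z)=E(e^{-ze_{i1}^2})$ and
$$B_i=v(\omega-1)\int_0^\infty\psi_i(z)^2\phi_i(z)^{T-2}\,dz .$$

**Lemma 6.** *Uniformly in $i$, we have $E\bar t^2(e_i)=v/(v-2)+B_i+o(1/T)$ and*
$$cT^2\int_{1/T}^{2/T}\psi_i(z)^2\,dz\le B_i\le CT^{2-\min(q,3)} .$$

*Proof.* Write $x=e_i$ and set $0/0=0$. On $\mathcal E(x)$,
$$\bar t^2(x)=\frac{v(h^\top x)^2}{|x|^2}+\bar t^2(x)\frac{|\Pi x|^2}{|x|^2}.\tag{9}$$
The complement of $\mathcal E(x)$ contributes an exponentially small amount to the means of $\bar t^2(x)$ and of the first term.

On $\mathcal E(x)$, $T$ times the second term is at most $C\{|\Pi x|/\bar s(x)\}^4$, so it is uniformly integrable. By Lindeberg's theorem, it converges in law to $\eta_0^2(\eta_0^2+\dots+\eta_p^2)$, where the $\eta_r$ are independent standard normal variables. The second term therefore contributes $(p+3)/T+o(1/T)$.

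By exchangeability and $\sum_{s\ne t}h_sh_t=\omega-1$, the first term of (9) has mean
$$vT^{-1}P(x\ne0)+v(\omega-1)E(x_1x_2/|x|^2).$$
The identity $|x|^{-2}=\int_0^\infty e^{-z|x|^2}dz$ shows that the last summand is $B_i$. Since $P(x=0)$ is exponentially small and $(v+p+3)/T=v/(v-2)+O(T^{-2})$, the expansion follows.

Jensen's inequality gives $\phi_i(z)\ge e^{-z}$, which proves the lower bound. For the upper bound, the moment condition gives $\phi_i(z)\le e^{-z/2}$ on a fixed interval $[0,z_0]$. Since $Ex_1=0$,
$$|\psi_i(z)|\le E\{|x_1|\min(1,zx_1^2)\}\le Cz^{\{\min(q,3)-1\}/2}.$$
The integral over $[0,z_0]$ is thus $O(T^{-\min(q,3)})$. The remaining integral is exponentially small, because $\phi_i$ decreases and $\int_0^\infty\psi_i^2=E\{x_1x_2/(x_1^2+x_2^2)\}\le1/2$. ∎

**Lemma 7.** *If $\kappa<q/2$, then $N^{-1}\sum_{i\ne j}|\tilde r_{ij}^2-r_{ij}^2|\to0$ in probability.*

*Proof.* Let $\bar r_{ij}=\sum_l|\gamma_{il}\gamma_{jl}|$. Then $|r_{ij}|\le\bar r_{ij}$ and $\sum_j\bar r_{ij}\le K^2$. Fix $0<\eta<\epsilon<1/10$ with $10\epsilon\kappa<1$.

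At most $K^2N/\eta$ pairs have $\bar r_{ij}>\eta$. The weak law and $z_N/\sqrt v\to0$ give $\max_{i,j}E|\tilde r_{ij}^2-r_{ij}^2|\to0$. These pairs therefore contribute $o_p(1)$.

For a pair with $\bar r_{ij}\le\eta$, write
$$e_{it}e_{jt}=D_t+X_t,\qquad D_t=\sum_l\gamma_{il}\gamma_{jl}\xi_{lt}^2 .$$
Then $\|D_t\|_{q/2}\le C\bar r_{ij}$. The variable $X_t$ involves only products of distinct innovations. Hence $EX_t=0$, $\|X_t\|_q\le C$ and $EX_t^2\le1+r_{ij}^2\le1+\epsilon^2$.

Choose $a_1\in(0,1/2)$ with $\kappa+a_1(q-2)<q/2$. Let $X'_t$ be the centered version of $X_t1\{|X_t|\le T^{1/2-a_1}\}$, and put
$$U=T^{-1/2}\sum_tX'_t,\qquad V=T^{-1}\sum_t(D_t+X_t-X'_t).$$
By (4), with high probability all these pairs satisfy
$$|\hat r_{ij}|\le(1+2\epsilon)(|U|/\sqrt T+|V|)+C\ell/T .$$

Suppose the pair survives thresholding. Since $z_N^2\sim2\delta_0\ell$, we have $C\ell/T\le\epsilon|\hat r_{ij}|$ for large $T$. So either $(1+2\epsilon)|V|\ge\epsilon|\hat r_{ij}|$, or $|U|\ge(1-4\epsilon)\sqrt T|\hat r_{ij}|$. It follows that
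$$\tilde r_{ij}^2\le C_\epsilon\min(1,V^2)+4T^{-1}U^21\{|U|\ge(1-4\epsilon)z_N\}.$$

With $r=\min(2,q/2)>1$, we have
$$E\min(1,V^2)\le C\bar r_{ij}^{\,r}+CT^{-q/2+a_1(q-2)} .$$
Bernstein's inequality shows that $U$ has bounded moments of all orders, and that $P\{|U|\ge(1-4\epsilon)z_N\}\le CN^{-1+9\epsilon}$. By Hölder's inequality, $E[U^21\{|U|\ge(1-4\epsilon)z_N\}]\le C_\epsilon N^{-1+10\epsilon}$.

On the event (4), the pairs with $\bar r_{ij}\le\eta$ thus contribute in expectation at most
$$C_\epsilon\big(\eta^{r-1}+NT^{-q/2+a_1(q-2)}+N^{10\epsilon}/T\big)+K^2\eta .$$
Let $T\to\infty$ and then $\eta\to0$. ∎

### 5.3 Proof of Theorem 2

For every polynomial growth rate, (4) and Lemmas 5 and 6 give
$$\frac1{\sqrt N}\sum_i\Big(t_i^2-\frac v{v-2}\Big)=\frac{|G|^2-N}{\sqrt N}+\frac1{\sqrt N}\sum_iB_i+o_p(1)+o\Big(\frac{\sqrt N}T\Big).\tag{10}$$
The conditions $N=o(T^2)$ and $\kappa<2(q-2)$ make the last three terms negligible. Since $\kappa<q/2$, Lemma 7 shows that the denominator of $T_{PY}$ is $(2\,\mathrm{tr}R^2/N)^{1/2}+o_p(1)$. Hence $T_{PY}=Q+o_p(1)$.

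The third entry of $\kappa^*$ gives the condition of Theorem 1, so (7) holds for the same Gaussian vector. Lemma 4 with $I_k=[-u_N,u_N]$ proves (1).

The two $p$-values therefore converge to independent uniform variables, which gives the $\chi_4^2$ limit. Finally, $\kappa^*>2$ exactly when $q>\max(4,6-4/\lambda)$. This proves Corollary 1. ∎

### 5.4 Proof of Theorem 3

The ranges of Models 1–4 cover every $\kappa$ in the theorem. In Models 1–3, $\Lambda(R)=1$.

**Model 1.** Here $\psi_i(z)=-zE\xi_{11}^3+O(z^2)$, so Lemma 6 gives $B_i\ge c/T$. The deterministic terms in (10) add up to at least $c\sqrt N/T$, which is bounded away from zero. Lemma 7 applies because all moments are finite. Thus $T_{PY}$ does not converge to $N(0,1)$.

**Model 2.** Choose $q_1\in(q,3)$ with $2(q_1-2)<\kappa$. The law is bounded below, so for small $z$,
$$-\psi_i(z)=E\{\xi_{11}(1-e^{-z\xi_{11}^2})\}\ge cz^{(q_1-1)/2}-Cz .$$
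Hence $B_i\ge cT^{2-q_1}$, and (10) diverges. Lemma 7 applies with any moment order in $(q,q_1)$. Thus $T_{PY}\to\infty$ in probability.

**Model 3.** Choose $q_1\in(q,2\kappa)$. Symmetry gives $B_i=0$, so (10) is $O_p(1)$.

Fix $i\ne j$. Let $E_t$ be the event that $\xi_{it}$ and $\xi_{jt}$ both lie in $[T^{1/4}\log T,\,2T^{1/4}\log T]$. Then
$$TP(E_t)\asymp T^{1-q_1/2}(\log T)^{-2q_1}\to0 .$$
Given $E_t$, no other $E_s$ occurs with high probability. Also $s_i,s_j\to1$ in probability and $e_i^\top(I-\Pi)e_j=\xi_{it}\xi_{jt}+O_p(\sqrt T)$. These statements are uniform in $t$. They imply $\sqrt v\,\hat r_{ij}\ge(\log T)^2/2>z_N$ with high conditional probability. Hence a pair survives thresholding with probability $\pi_T\ge T^{1-q_1/2-o(1)}$.

The fraction of surviving pairs is a $U$-statistic of the i.i.d. rows, with mean $\pi_T$ and variance at most $2\pi_T/N$. Since $N\pi_T\to\infty$, it equals $\pi_T\{1+o_p(1)\}$. Each surviving pair has $\tilde r_{ij}^2\ge1/T$. Therefore
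$$N^{-1}\sum_{i\ne j}\tilde r_{ij}^2\ge\{1+o_p(1)\}N\pi_T/T\to\infty ,$$
and $T_{PY}\to0$ in probability.

**Model 4.** At $\delta=0$, direct inversion gives $\Lambda(R)=w_{22}^2=\cos^2\theta/\cos^2(2\theta)$. This takes every value in $(1,\infty)$ as $\theta$ runs over $(0,\pi/4)$. By continuity, we can choose $\theta$, $\delta>0$ and $q_1>q$ such that $\Gamma$ is positive definite, $\Lambda(R)\le\lambda$, and
$$\kappa(1-w_{22}^{-2})>q_1/2-1.\tag{11}$$

Say that a block is hit if its third innovation exceeds $\sqrt T\log T$ at some date. The number of such blocks is binomial and equals $T^{\kappa+1-q_1/2+o_p(1)}$. In a hit block, the first and third securities have $c_i=O(1/\log T)$, while the second has $c_i=1$.

Let $k$ run over the second indices of the hit blocks. Lemma 3 gives $(\hat W\mathbf t)_k=w_{22}G_k+O_p(1)$ uniformly. Given $\xi^o$, these $G_k$ are independent standard normal variables. Hence
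$$\frac M{2\ell}\ge\frac{w_{22}^2(\kappa+1-q_1/2)}\kappa+o_p(1).$$
The constant exceeds one by (11). This completes the proof of Theorem 3. ∎

**Model 5.** The operator norm of $aA$ is at most $2a\sqrt d=1/2$, and the diagonal entries of $\Gamma$ lie in $[0.96,1]$. So $\Gamma$ has unit rows, eigenvalues in $[0.46,1.5]$, and $\|\Gamma\|_{L_1}\le18$.

Give the root index 1. Let $w$ and $w'$ be the values of $w_{1i}$ at a leaf and at its parent. The Neumann series for $\Gamma^{-1}$ has nonnegative terms, so $w\ge a^n$. The equation $W\Gamma=I$ gives $aw'=(1-a^2)^{1/2}w$. If $m_3\ne0$ is the third moment of the leaf innovations, then
$$\Big|\sum_iw_{1i}Ee_{i1}^3\Big|=|m_3|\,d^nw\,(1-a^2)^{1/2}(1-2a^2)\ge c\,16^n\ge cN^{1/3}.$$

For bounded errors, Lemma 1 and Taylor's formula give $\|1/\bar s(e_i)-1+(|e_i|^2/T-1)/2\|_2=O(1/T)$. Therefore
$$E\bar t(e_i)=-\frac{\sqrt\omega}{2T}Ee_{i1}^3+O(1/T).$$
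Since $\sum_i|w_{1i}|\le C\sqrt N=o(T)$, the mean of $\sum_iw_{1i}\bar t(e_i)$ is at least $cT^{1/10}$ in absolute value.

The Lipschitz property of $\bar s$ gives $\|\bar t(e_i)-\bar t(e_i-\gamma_{ij}\xi_j)\|_2\le C|\gamma_{ij}|$. By the Efron–Stein inequality, the variance of this sum is at most
$$C\sum_j\Big(\sum_i|w_{1i}\gamma_{ij}|\Big)^2\le C\sum_iw_{1i}^2\le C .$$
Thus $M\ge cT^{1/5}$ with high probability. ∎

### 5.5 Proof of Theorem 4

Take $\tau=\sqrt{T/\ell}$ and $\varrho=(\ell/T)^{1-2/q}$. Condition (3) says that $\ell\varrho\to0$. Also
$$\sqrt{T\ell}\,\tau^{1-q}=T\tau^{-q}=\ell\varrho^{q/2}\to0 .$$
So (5) holds, and we use the coupling (6) with this $\tau$.

**Step 1: the sum.** Put
$$\varpi^2=\sum_{k\ne l}\omega_k\omega_l,\qquad A=\varpi^{-1}\sum_{k\ne l}b_kb_l^\top .$$
The matrix $A$ is symmetric, has zero diagonal and has Frobenius norm one.

If $B$ is the $k$th block, then $\omega_k/|B|$ lies in $[0,1]$, and it equals $1/(\mathbf S_B^{-1})_{11}$ when $\mathbf S_B$ is invertible. The same formula holds for $\omega/T$. Our conditions on the factors thus give $\sum_k\omega_k/\omega\to1$. Since $\max_k\omega_k=o(T)$, we obtain $\varpi/\omega\to1$. Moreover $b_k^\top\mathbf F=0$, $b_k^\top\mathbf 1=\omega_k$ and $b_k^\top h=\omega_k/\sqrt\omega$. Hence
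$$\mathbf 1^\top A\mathbf 1/\omega\to1,\qquad \|A-hh^\top\|_F^2=2-2\varpi/\omega\to0.\tag{12}$$

Split $A=A_1+A_2+A_3$ according to the value of $c(k,l)$. Put $\chi_{ic}=\min(2,\sigma_i^2/\hat\sigma_{i,c}^2)$. Lemma 1, applied to each third, gives $\max_iE(\chi_{ic}-1)^2\to0$. It also shows that, with high probability, the cap at 2 is inactive for all $i$ and $c$. In that case,
$$\{2\,\mathrm{tr}(\hat W^{-4})\}^{1/2}\,T^*=\sum_{c=1}^3\sum_i\chi_{ic}\Big(e_i^\top A_ce_i+\frac{2\mu_i}{\sqrt\omega}\mathbf 1^\top A_ce_i+\frac{\mu_i^2}\omega\mathbf 1^\top A_c\mathbf 1\Big).$$

The matrix $A_c$ involves no date of third $c$. Given the data of that third, $\sum_i(\chi_{ic}-1)e_i^\top A_ce_i$ has mean zero and variance
$$2\|A_c\|_F^2\sum_{i,j}r_{ij}^2(\chi_{ic}-1)(\chi_{jc}-1)\le C\sum_i(\chi_{ic}-1)^2=o_p(N).$$
The terms linear in $\mu$ have conditional mean zero and variance $O(|\mu|^2)=o(N)$. The terms quadratic in $\mu$ add up to $|\mu|^2\{1+o_p(1)\}$. The right side is therefore $\sum_ie_i^\top Ae_i+|\mu|^2+o_p(\sqrt N)$.

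Let $H=\Gamma^\top\Gamma$, so that $\mathrm{tr}H=N$ and $\|H\|_F^2=O(N)$. Then
$$\sum_ie_i^\top Ae_i-(|G|^2-N)=\sum_{j,l}H_{jl}\Delta_{jl},\qquad \Delta_{jl}=\xi_j^\top A\xi_l-g_jg_l+1\{j=l\}.$$
The $\Delta_{jl}$ with $j\le l$ are centered and pairwise orthogonal, because the rows $(\xi_j,g_j)$ are centered and independent.

Put $A_0=hh^\top-\mathrm{diag}(h_t^2)$. By (12), $E\{\xi_j^\top(A-A_0)\xi_l\}^2\le2\|A-A_0\|_F^2\to0$. By (6) and the weak law, $\xi_j^\top A_0\xi_l=g_jg_l-1\{j=l\}+o_p(1)$ along any sequence of pairs. Two applications of Burkholder's inequality give $\|\xi_j^\top A\xi_l\|_q\le C$. Thus $\max_{j,l}E\Delta_{jl}^2\to0$, and $\sum_{j,l}H_{jl}\Delta_{jl}=o_p(\sqrt N)$.

Finally, (A4) and Weyl's inequality give $\mathrm{tr}(\hat W^{-4})/\mathrm{tr}R^2\to1$ in probability. We conclude that
$$T^*=Q+\frac{|\mu|^2}{\sqrt{2\,\mathrm{tr}R^2}}+o_p(1).\tag{13}$$

**Step 2: the median estimates.** Call a block $B$ regular if $\lambda_{\min}(\mathbf S_B)\ge\lambda_{\min}(\mathbf S)/2$. All but $o(J)$ blocks are regular.

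In a regular block, the slope error divided by $\sigma_i$ has $L^2$ norm $O(\sqrt{\ell/T})=O(\varrho)$. The relative error of the residual variance has $L^1$ norm $O(\varrho)$, by the von Bahr–Esseen inequality of order $q/2$. So each error exceeds $L\varrho$ with probability at most $C/L$.

If a median errs by more than $L\varrho$, then at least $J/3$ regular blocks do. By independence, this has probability at most $2^J(C/L)^{J/3}$, which is at most $N^{-3}$ for large $L$. Hence, with high probability,
$$|\tilde\beta_i-\beta_i|/\sigma_i+|\tilde\sigma_i/\sigma_i-1|\le C\varrho\qquad\text{for all }i .$$

**Step 3: linearization.** Fix $i$, and put
$$\varsigma=\tilde\sigma_i/\sigma_i,\qquad \delta_t=\{\alpha_i+(\beta_i-\tilde\beta_i)^\top f_t\}/\sigma_i .$$
By (2) and Step 2, $|\delta_t|\le C\varrho$. Also
$$\sum_th_t\delta_t=\mu_i,\qquad \varsigma t_i^*=\sum_th_t[e_{it}+\delta_t]_{\varsigma\tau}.$$
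The difference $[e_{it}+\delta_t]_{\varsigma\tau}-[e_{it}]_\tau-\delta_t$ vanishes if $|e_{it}|\le\tau/2$, and is $O(\tau\varrho)$ otherwise. By Chernoff's bound, with high probability no security has more than $\ell$ dates with $|e_{it}|>\tau/2$. Thus, uniformly in $i$,
$$\varsigma t_i^*=\mu_i+\sum_th_t[e_{it}]_\tau+O(\varrho\sqrt\ell).$$
By Lemma 2 and (2), the right side is $O_p(\sqrt\ell)$ uniformly. Since $\varrho\sqrt\ell=o(\ell^{-1/2})$, conditions (A2) and (A4) give
$$|\hat W\mathbf t^*-m-V|_\infty=o_p(\ell^{-1/2}),\qquad V_k=\sum_th_tX_{kt},\qquad X_{kt}=\sum_iw_{ki}[e_{it}]_\tau .$$

Define also $X'_{kt}=\sum_j(W\Gamma)_{kj}\xi'_{jt}$ and $V'_k=\sum_th_tX'_{kt}$. By (6), $|V'-Z|_\infty=o_p(\ell^{-1/2})$. Both $X_{kt}$ and $X'_{kt}$ are truncations of $\sum_iw_{ki}e_{it}$, which has mean zero and variance one. So Lemma 2 applies to $V_k$ and $V'_k$, and $E|X_{kt}-X'_{kt}|\le C\tau^{1-q}$.

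**Step 4: comparison of exceedances.** Let
$$E_k=\{|m_k+Z_k|>u_N\},\qquad E_k^*=\{|(\hat W\mathbf t^*)_k|>u_N\},\qquad \pi_k=P(E_k).$$
Since $|m|_\infty=O(\sqrt\ell)$, the function $x\mapsto\log P(|m_k+Z_k|>x)$ is $C\sqrt\ell$-Lipschitz on $[u_N-1,u_N+1]$.

Fix $\epsilon\in(0,1)$ and put $\eta=\epsilon/\sqrt\ell$. With high probability, both uniform errors in Step 3 are at most $\eta$. If exactly one of $E_k$ and $E_k^*$ then occurs, one of the following holds:

1. $\big||m_k+Z_k|-u_N\big|\le3\eta$.
2. $|V_k-V'_k|>\eta$, and the event $D_k=\{\max(|m_k+V_k|,|m_k+V'_k|)>u_N-\eta\}$ occurs.

The first case has probability at most $C\epsilon\pi_k$.

For the second, replace the pair $(X_{kt},X'_{kt})$ by an independent copy. This changes $V_k$ and $V'_k$ by at most $C\tau/\sqrt T=C/\sqrt\ell$. Lemma 2 and the Lipschitz bound therefore give $P(D_k\mid X_{kt},X'_{kt})\le C\pi_k$. By Markov's inequality, the second case has probability at most
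$$\eta^{-1}\sum_t|h_t|\,E\big(|X_{kt}-X'_{kt}|1_{D_k}\big)\le C\epsilon^{-1}\sqrt{T\ell}\,\tau^{1-q}\pi_k=o(\pi_k),$$
uniformly in $k$.

Since $\epsilon$ is arbitrary, we obtain the following. For every deterministic index set $I$ with $\sum_{k\in I}\pi_k=O(1)$, the indicators of $E_k$ and $E_k^*$ agree for all $k\in I$ with high probability.

Pass to a subsequence along which $\sum_k\pi_k$ is bounded or tends to infinity. In the first case, take $I=\{1,\dots,N\}$. In the second, take $I$ with $\sum_{k\in I}\pi_k\in[L,L+1]$. Both $\bigcup_kE_k$ and $\bigcup_kE_k^*$ then have probability at least $1-e^{-L}-o(1)$, and $L$ is arbitrary. In either case,
$$P\big(\{M^*\le u_N^2\}\,\triangle\,\{|m+Z|_\infty\le u_N\}\big)\to0 .$$
Combine this with (13), and apply Lemma 4 with $I_k=[-u_N-m_k,\,u_N-m_k]$. This proves the stated approximation. Under $H_0$, its right side tends to $\Phi(x)F(y)$. ∎
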